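# GLOBAL OPTIMALITY OF ACTOR–CRITIC WITH A ROUGH CRITIC, FOR IMPULSIVE ACTIONS WITH STRONGLY CONVEX COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a closed loop separates nearby states fast enough, the action value of a deterministic actor can be nowhere differentiable, with a dense set of local maxima. We show that these maxima need not trap the actor. We consider tasks in which each coordinate of the action moves the state along a flow, at a strongly convex cost and with no hard bound. Arbitrary dynamics then act, and the remaining rewards are arbitrary bounded functions. If the flows commute, the task is continuous and the reset has full support, every bounded continuous actor that locally maximises the return in the uniform norm is globally optimal. We then give an actor–critic method that needs neither commutation nor continuity. It treats the action coordinates in turn, and follows each gradient step with an average over neighbouring states. If actor and critic are fitted to inverse-polynomial accuracy at all states, it comes within $\varepsilon$ of the best value attainable under action noise $\sigma$ in polynomially many steps. That number depends on neither the dynamics nor the dimension of the state, and the critic needs to be accurate only in its values. Without the average, the same steps can stall at a constant distance from the optimum.

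## 1 INTRODUCTION

Deterministic actor–critic methods [1, 2, 3] replace the maximisation in the Bellman equation by gradient ascent on a critic. A recent paper [4] shows how irregular the function being climbed can be. If the closed loop separates states at a rate $\Lambda$ and the discount satisfies $\gamma\Lambda>1$, the action value may be only Hölder continuous in the action. Most of the agents measured there lie beyond this threshold. The same paper proves that, on a hyperbolic attractor, the slope of a smoothed critic still averages to the gradient of the return, up to a small bias.

This identifies the direction of the update and leaves open where the update leads. In the one-dimensional example of [4] the action value is a Weierstrass function plus a smooth term, so its local maxima are dense. A single state that climbs a lightly smoothed version of it stops almost at once. We ask whether an actor, which has to serve all states together, stops as well.

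It does not have to, because in many tasks the states share one landscape. Suppose the action adds $a$ to a velocity $x$ at a cost $c(a)$, and physics then takes over. Everything that follows is summarised by one function $W(x+a)$, however rough. A bounded continuous actor $\mu$ makes $x\mapsto x+\mu(x)$ onto, so every point of the landscape, its highest peaks included, is already the target of some state. An actor can settle on a poor peak only by developing a jump. If it is averaged a little over neighbouring states, the jump becomes a front, and the front moves in favour of the better peak.

Earlier global guarantees rest on other structure. Policy gradient is globally convergent for the linear–quadratic regulator [5], for tabular stochastic policies [6], and, under regularity assumptions, for controlled diffusions with non-degenerate noise [7]. The general criterion of Bhandari and Russo [8] assumes that the one-step improvement problem has no suboptimal stationary point, which is exactly what a rough critic puts in doubt. Analyses for deterministic actors give stationarity [9] or assume gradient domination [10]. Fractal returns are studied in [11], and remedies for irregular critics are proposed in [12, 13].

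Our argument draws on several classical ideas. That a regular field of locally optimal trajectories is optimal underlies regular synthesis [14]. We use Minty's parametrisation of a monotone graph [15], and comparison with translates of a solution as in [16, 17]. The removal of metastable states by coupling neighbours has an analogue in coding theory [18]. Smoothing an actor across states [19] and choosing action coordinates one at a time [20] are both used in practice.

For the tasks of Section 2 with commuting flows, we prove that local optimality of a bounded continuous actor implies global optimality, and we give a gradient-domination inequality for Lipschitz actors (Section 3). Without commutation, we prove that gradient steps combined with an average over states reach the optimum of the noisy task in polynomially many steps (Section 4). No result uses hyperbolicity, controllability, or concavity of the reward in the state. All of them concern actors that range over functions, rather than over a fixed parametric family.

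## 2 Setting

The state space $\mathcal S$ is a complete separable metric space, actions lie in $\mathbb R^m$, and $\gamma\in(0,1)$.

**Assumption 1.** *There are continuous flows $\varphi_1,\dots,\varphi_m$ on $\mathcal S$, so that $\varphi_i^0$ is the identity and $\varphi_i^{t+t'}=\varphi_i^t\circ\varphi_i^{t'}$. The action $a$ moves the state $s$ to the afterstate*
$$s\oplus a=\varphi_m^{a_m}\circ\cdots\circ\varphi_1^{a_1}(s),$$
*and the next state is drawn from a Borel kernel $P(\cdot\mid s\oplus a)$, which may be deterministic. The reward is*
$$r(s,a)=u(s)+w(s\oplus a)-c(a),\qquad c(a)=\sum_i c_i(a_i).$$
*The functions $u$ and $w$ are Borel and bounded by one. Each $c_i$ is even and twice continuously differentiable, with $c_i(0)=0$ and $0<\kappa\le c_i''\le1$.*

Any finite upper bound on $c_i''$ can be brought to one by a choice of units. Three families of dynamics have the required form.

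* A mechanical system whose integrator applies the torques as an impulse and then advances the uncontrolled system, contacts included. Here $\varphi_i^t(q,v)=(q,v+t\,b_i(q))$, and the flows commute.
* A system $s'=F_0(s)+Ba$ with $F_0$ a homeomorphism of $\mathbb R^d$. Here $s\oplus a=F_0^{-1}(F_0(s)+Ba)$, and the flows commute. The map $x'=\Lambda(x+a)$ of [4] is an instance.
* A splitting integrator of any control-affine system with complete input vector fields. These flows need not commute.

An actor is a Borel map $\mu:\mathcal S\to\mathbb R^m$. We write $V^\mu$ for its value, $V^*$ for the supremum of the value over all policies, and $J(\mu)=\mathbb E_{s\sim p_0}V^\mu(s)$ for the return from a reset distribution $p_0$. A bounded actor has a bounded value, and its action value is
$$Q^\mu(s,a)=u(s)+W^\mu(s\oplus a)-c(a),\qquad W^\mu=w+\gamma PV^\mu. \tag{1}$$
All the roughness produced by the closed loop is contained in $W^\mu$.

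We call the task *continuous* if $u$ and $w$ are continuous and $P$ preserves bounded continuous functions, as a continuous deterministic map does.

## 3 When a local maximum is global

### 3.1 The states of an orbit share one landscape

Let the flows commute, fix $s$, and label the states $s\oplus x$ by $x\in\mathbb R^m$. By Eq. 1, the state $x$ has to maximise
$$q(x,a)=W(x+a)-c(a), \tag{2}$$
with the same $W$ for all $x$.

If the action $\mu(x)$ is a local maximum, then $W$ lies below a paraboloid near the target $T(x)=x+\mu(x)$. For a bounded continuous actor every point is a target, so $W$ lies below a paraboloid near every point. This makes $|y|^2/2-W(y)$ convex, and convexity carries local information to the whole orbit.

**Theorem 1 (No spurious local maxima).** *Let Assumption 1 hold with commuting flows, let $\mu$ be bounded and continuous, and let $\delta>0$. Then $V^\mu=V^*$ at every state under either of the following conditions.*

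*(a) $Q^\mu(s,a)\le V^\mu(s)$ for all $s$ and all $a$ with $|a-\mu(s)|\le\delta$.*

*(b) The task is continuous, $p_0$ has full support, and $J(\mu')\le J(\mu)$ for every continuous $\mu'$ with $\|\mu'-\mu\|_\infty\le\delta$.*

*In both cases $Q^\mu(s,\cdot)$ is locally Lipschitz for every $s$ (proof in Appendix A.1).*

The theorem differentiates neither $Q^\mu$ nor $J$. Its last assertion bears on the actors of [4, Theorem 3], whose action values have unbounded difference quotients. On a continuous task of this kind with a reset of full support, every such actor can be improved by an arbitrarily small continuous change.

### 3.2 A small slope means a small loss

Let the actor play $\mu(s)+\sigma\zeta$, with a fresh standard Gaussian $\zeta$ at each step. Write $V_\sigma^\mu$ and $Q_\sigma^\mu$ for its values, and define the slope
$$g(s)=\nabla_a\,\mathbb E\,Q^\mu_\sigma(s,a+\sigma\zeta)\big|_{a=\mu(s)}.$$
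It exists whenever $\sigma>0$.

The best target of a state $x$ is the actual target of some state $x^*$, and the slope at $x^*$ is at least $\kappa|x-x^*|$. If all slopes are small, the two states are therefore close.

**Theorem 2 (Gradient domination).** *Let Assumption 1 hold with commuting flows, and let $\mu$ be bounded with $|\mu(s\oplus x)-\mu(s)|\le L_\mu|x|$ for all $s,x$. Let $\sigma\geq 0$, and if $\sigma=0$ assume that $Q^\mu(s,\cdot)$ is continuously differentiable for every $s$. Then every bounded actor $\nu$ satisfies, at every state,*
$$V^\nu_\sigma-V^\mu_\sigma\le\frac{3(1+L_\mu)}{2\kappa^2(1-\gamma)}\,\sup_{s}|g(s)|^2 \tag{3}$$
*(proof in Appendix A.2).*

Eq. 3 is a nonlinear counterpart, in the uniform norm, of the inequality behind [5]. Its constant involves neither the noise nor the separation rate.

## 4 How gradient steps reach the optimum

### 4.1 What stops the ascent

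Optimal actors are often discontinuous, and an ascent through continuous actors can steepen towards a poor discontinuous one. Section 3 therefore does not imply convergence. The following task shows the obstacle, with a single ripple in place of the fine terms of a rough action value.

**Proposition 1.** *Let $\mathcal S=\mathbb R/2\pi\mathbb Z$ and $s\oplus a=s+a$, and let $p_0$ and every $P(\cdot\mid y)$ be uniform. Take $u=0$, $c(a)=a^2/2$, and*
$$w(y)=\tfrac12\cos y+\tfrac12N^{-1/2}\cos Ny$$
*for an integer $N\ge10^4$. Let $0\le\sigma\le1/N$.*

*(a) Every actor with $|\mu|\le2\pi/N$ has a return at least $1/(25(1-\gamma))$ below the optimum under noise $\sigma$.*

*(b) For $\sigma=0$, one such actor satisfies the inequality of Theorem 1(a) with $\delta=\pi/(2N)$.*

*(c) For $\sigma>0$ and $0<h\le\sigma^2/2$, the iterates $\mu\leftarrow\mu+hg$ started from zero satisfy $|\mu|\le2\pi/N$ forever (proof in Appendix B.1).*

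### 4.2 The update

The remedy is to average the actor along the flows. We apply it to one coordinate at a time, which reduces each update to a problem on a line. The method uses the flows, and sees the dynamics $P$ only through the critic.

**The actor.** It has $m$ heads $\mu_i:\mathcal S\to\mathbb R$. In state $s$ it sets $z_0=s$ and computes, for $i=1,\dots,m$,
$$a_i=\xi_i+\mu_i\big(\varphi_i^{\xi_i}z_{i-1}\big)+\sigma\zeta_i,\qquad z_i=\varphi_i^{a_i}z_{i-1}. \tag{4}$$
The noises are independent, with $\zeta_i$ standard Gaussian and $\xi_i$ uniform on $[-\eta,\eta]$. Each head thus aims at the target of a nearby random state, so that a state inside a thin front is rarely harmed by it. We write $\pi$ for the resulting policy.

**A round.** Start from $W_m=w+\gamma PV^\pi$, and treat the heads in the order $i=m,\dots,1$.

1. Fit a Borel critic $\widehat W_i$ to $W_i$, and put
$$\widehat Q_i(z,a)=\mathbb E\big[\widehat W_i(\varphi_i^{a+\sigma\zeta}z)-c_i(a+\sigma\zeta)\big].$$
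2. Repeat $n$ times, at all states, the step
$$\mu_i(z)\leftarrow\mathbb E\Big[\mu_i(z')+h\,\partial_a\widehat Q_i\big(z',\mu_i(z')\big)\Big],\qquad z'=\varphi_i^{X}z, \tag{5}$$
where $X$ has density $e^{-|x|/\ell}/(2\ell)$. The right side may be replaced by a Borel approximation.
3. Let $W_{i-1}(z)=\mathbb E[W_i(z_i)-c_i(a_i)\mid z_{i-1}=z]$, with the updated head in Eq. 4.

At $\ell=0$, Eq. 5 is the gradient step of Proposition 1(c). The width $\ell$ acts as a resolution of the actor.

### 4.3 Why the fronts move

On a line, let $T$ be the target map of a fixed point of Eq. 5. Consider the actor that sends $x$ to $T(x+d)$, with $d>0$. It meets exactly the same slopes of $W$ as the fixed point does, but all its actions are larger by $d$. The cost therefore pushes it back with a force of at least $\kappa d$, whatever $W$ is. Every bounded actor lies between two such translates, and is carried along as they close on the fixed point.

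Let $V^*_\sigma$ be the optimal value when each coordinate of the action receives noise $\sigma\zeta_i$ after it is chosen, and may be chosen with knowledge of the earlier noises. It is at least $V^\nu_\sigma$ for every bounded actor $\nu$.

**Theorem 3 (Global convergence).** *Let Assumption 1 hold, let $\sigma,\varepsilon\in(0,1]$, and let the initial heads be Borel and bounded by $A\ge1$. There are values of $h$, $\ell$, $\eta$ and two tolerances, each at least inverse-polynomial in $m$, $A$, $1/\kappa$, $1/\sigma$, $1/\varepsilon$ and $1/(1-\gamma)$, and a value of $n$, with the following property. If every critic and every step of Eq. 5 is accurate to its tolerance in the uniform norm, then after*
$$\Big\lceil\frac1{1-\gamma}\log\frac{14mA^2}{(1-\gamma)\varepsilon}\Big\rceil\ \text{ rounds, with }\ \widetilde O\Big(\frac{m^6A^6}{\kappa^2\sigma^2\varepsilon^2(1-\gamma)^8}\Big)\ \text{ gradient steps in all,} \tag{6}$$
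*the policy satisfies $V^\pi\ge V^*_\sigma-\varepsilon$ at every state (proof in Appendices B.2 and B.3).*

The notation $\widetilde O$ hides logarithms of the same six quantities, and the parameters are given in Eqs. 9 and 14. Nothing depends on $P$ or on $\mathcal S$. The factor $\sigma^{-2}$ comes only from the step size: the sum of the step sizes grows like $\log(1/\sigma)$.

A common objection to deterministic actor–critic is that fitting values does not fit slopes [21]. Here the tolerance on the critic is $\varepsilon(1-\gamma)^2/(8m)$, independently of $\sigma$. For small $\sigma$ the error in the slope of the critic can therefore be arbitrarily large without affecting the conclusion.

The noise-free optimum is recovered as $\sigma\to0$ under a Hölder condition. Suppose the task is continuous, and $Q^*(s,\cdot)+c$ is Hölder with exponent $\alpha\le1$ and constant $H$ for all $s$, where $Q^*$ is the optimal action value. Appendix B.3 shows that
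$$V^*-V^*_\sigma\le\frac{H(\sigma\sqrt m)^\alpha+m\sigma^2/2}{1-\gamma}. \tag{7}$$

## 5 Conclusion

Under Assumption 1, the local maxima of a rough action value can trap a state that learns alone, but they do not trap an actor that shares its actions between neighbouring states. With commuting flows, continuity rules out spurious local maxima. A small average along the flows turns gradient ascent into a globally convergent method, on either side of the threshold $\gamma\Lambda=1$.

The results have three limits. Hard bounds on the action are not covered, and have to be represented by a steep convex cost. The method is not TD3 as implemented, since it has sequential heads, an explicit average over states, and slopes averaged over the action noise. Finally, Eq. 6 counts updates of functions, and does not bound the samples or the network size needed to fit those functions uniformly.

## A Proofs of Section 3

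We use two standard facts.

*Verification.* If $Q^\mu(s,a)\le V^\mu(s)+\epsilon$ for all $s$ and $a$, summing along the trajectories of any policy shows that its value is at most $V^\mu+\epsilon/(1-\gamma)$. The same holds among noisy actors, with the action value averaged over the noise.

*Surjectivity.* If $f:\mathbb R^m\to\mathbb R^m$ is bounded and continuous, then $x\mapsto x+f(x)$ is onto. Indeed, $x\mapsto y-f(x)$ maps a closed ball around $y$ into itself, so it has a fixed point by Brouwer's theorem.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $W:\mathbb R^m\to\mathbb R$ be bounded, and let $\mu:\mathbb R^m\to\mathbb R^m$ be bounded and continuous. Suppose that, for every $x$, the action $\mu(x)$ maximises $q(x,\cdot)$ of Eq. 2 over the closed ball of radius $\delta$ around $\mu(x)$. Then it maximises $q(x,\cdot)$ over $\mathbb R^m$, and $W$ is locally Lipschitz.*

*Proof.* **A convex function.** Put
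$$T(x)=x+\mu(x),\qquad p(x)=T(x)-\nabla c(\mu(x)),\qquad\psi(y)=\tfrac12|y|^2-W(y).$$
For $|e|\le\delta$, the hypothesis and $\nabla^2c\preceq I$ give
$$W(T(x)+e)-W(T(x))\le\nabla c(\mu(x))\cdot e+\tfrac12|e|^2.$$
Equivalently,
$$\psi(T(x)+e)\ge\psi(T(x))+p(x)\cdot e. \tag{8}$$
Since $T$ is onto, Eq. 8 at $\pm e$ gives $\psi(y+e)+\psi(y-e)\ge2\psi(y)$ for every $y$ and every $|e|\le\delta$.

Cut any segment starting at $T(x)$ into equal steps $e$ of length at most $\delta$. The increments of $\psi$ along it are nondecreasing, and the first is at least $p(x)\cdot e$. Hence Eq. 8 holds for displacements of every size. So $\psi$ is a finite convex function, and $p(x)$ is a subgradient at $T(x)$. In particular $W$ is locally Lipschitz.

**Every maximiser is played.** Fix $x^*$. Since $W$ is bounded and continuous and $c$ is coercive, $q(x^*,\cdot)$ has a maximiser $a^*$. Let $y^*=x^*+a^*$. The computation above shows that $p^*=y^*-\nabla c(a^*)$ is a subgradient of $\psi$ at $y^*$.

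The map $(T+p)/2$ differs from the identity by a bounded continuous map, so some $x$ satisfies $T(x)+p(x)=y^*+p^*$. Subgradients of a convex function are monotone, hence
$$0\le(p(x)-p^*)\cdot(T(x)-y^*)=-|T(x)-y^*|^2.$$
Thus $T(x)=y^*$ and $p(x)=p^*$. Since $\nabla c$ is injective, $\mu(x)=a^*$, and then $x=x^*$. ∎

*Proof of Theorem 1.* Under (a), fix $s$ and apply Lemma 1 to $x\mapsto W^\mu(s\oplus x)$ and $x\mapsto\mu(s\oplus x)$. Commutation gives $(s\oplus x)\oplus a=s\oplus(x+a)$, so the hypothesis of the lemma holds. At $x=0$ it gives $Q^\mu(s,a)\le V^\mu(s)$ for all $a$, together with the Lipschitz property. Verification then gives $V^\mu=V^*$.

It remains to show that (b) implies (a). On a continuous task $V^\mu$ is a uniform limit of continuous functions, so $V^\mu$ and $Q^\mu$ are continuous. If (a) fails, there are a vector $e$ with $|e|\le\delta$, a closed ball $B$ of positive radius and $\theta>0$ such that
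$$Q^\mu(s,\mu(s)+e)\ge V^\mu(s)+\theta\qquad(s\in B).$$
The actor $\tilde\mu=\mu+e\mathbf 1_B$ has a nonnegative advantage over $\mu$ at every state. Summing these advantages along its trajectories gives $J(\tilde\mu)\ge J(\mu)+\theta p_0(B)>J(\mu)$.

The actors $\mu_k=\mu+e\max\{0,1-k\operatorname{dist}(\cdot,B)\}$ are continuous and within $\delta$ of $\mu$. They differ from $\tilde\mu$ only on the sets $N_k=\{0<\operatorname{dist}(\cdot,B)<1/k\}$, which decrease to the empty set. Couple the trajectories of $\mu_k$ and $\tilde\mu$ until they enter $N_k$. Their rewards are uniformly bounded, so
$$|J(\mu_k)-J(\tilde\mu)|\le C\sum_{t\geq 0}\gamma^t\,\mathbb P^{\tilde\mu}(s_t\in N_k)\longrightarrow0.$$
For large $k$ this contradicts (b). ∎

### A.2 Proof of Theorem 2

On the orbit of $s$, the action value averaged over the noise has the form of Eq. 2, up to a term that does not depend on the action. The functions $W$ and $c$ are now Gaussian averages. Thus $W$ is bounded and continuously differentiable, and $\kappa I\preceq\nabla^2c\preceq I$ still holds. The slope is $g(x)=\nabla W(T(x))-\nabla c(T(x)-x)$. Let $G=\sup|g|$, which we may assume finite.

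Fix $x$, and let $y^*$ maximise $W(y)-c(y-x)$. Then $\nabla W(y^*)=\nabla c(y^*-x)$. By surjectivity $y^*=T(x^*)$ for some $x^*$, so
$$g(x^*)=\nabla c(y^*-x)-\nabla c(y^*-x^*).$$
Strong convexity gives $D:=|x^*-x|\le G/\kappa$.

Put $x_t=x+t(x^*-x)$ and $y_t=T(x_t)$. This path is Lipschitz, with speed at most $(1+L_\mu)D$, and
$$|\nabla W(y_t)-\nabla c(y_t-x)|\le|g(x_t)|+|x_t-x|\le G+tD.$$
Integrating over $t\in[0,1]$ yields
$$\max_a q(x,a)-q(x,\mu(x))\le(1+L_\mu)D\Big(G+\frac D2\Big)\le\frac{3(1+L_\mu)}{2\kappa^2}G^2.$$
Verification gives Eq. 3. ∎

## B Proofs of Section 4

### B.1 Proof of Proposition 1

The state is uniform at every step. Hence $(1-\gamma)J$ is the mean reward of one step, and $W^\mu$ equals $w$ plus a constant.

(a) If $|\mu|\le2\pi/N$, the mean reward is at most $\pi/N+\frac12N^{-1/2}<0.006$. For the actor $-\frac12\sin s$, the mean of $\cos(s-\frac12\sin s)$ is the Bessel value $J_1(\frac12)\ge\frac14-\frac1{128}$. Its mean reward is therefore at least
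$$\tfrac12e^{-\sigma^2/2}J_1(\tfrac12)-\tfrac1{16}-\tfrac12\sigma^2-\tfrac12N^{-1/2}>0.05.$$

(b) Cut the circle at the minima of $\cos Ny$. Let each state choose the best afterstate in its own closed arc, taking the leftmost in case of a tie. Over an arc, the terms other than the ripple vary by at most $4/N<\frac12N^{-1/2}$. The chosen point therefore has $\cos Ny>0$, and lies at least $\pi/(2N)$ from the ends of the arc.

(c) With $y=s+a$, the slope is
$$-\tfrac12e^{-\sigma^2/2}\sin y-\tfrac12\sqrt N\,e^{-\sigma^2N^2/2}\sin Ny-a.$$
It is negative at an action $a_+\in[0,2\pi/N]$ where $\sin Ny=1$, and positive at an action $a_-\in[-2\pi/N,0]$ where $\sin Ny=-1$. Since $|w|\le1$, its derivative in $a$ is at least $-\sigma^{-2}-1$. For $h\le\sigma^2/2$ the gradient step is thus a nondecreasing function of $a$, and it maps $[a_-,a_+]$ into itself. ∎

### B.2 One head on one line

Given $\Omega\ge2$ and $\sigma,\eta\in(0,1]$, set
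$$\begin{gathered}R=\sqrt{3\Omega/\kappa},\qquad L=\frac{3\Omega}{\eta^2},\qquad\lambda=\frac{\eta^2}L,\qquad h=\frac{\sigma^2}\Omega,\qquad\ell=\sqrt{h\lambda},\\ b=\frac{\eta\sigma}{4L\Omega},\qquad\tau=\frac{h\kappa b}2,\qquad n=\Big\lceil\frac{2L}{h\kappa}\log\frac{3R}b\Big\rceil.\end{gathered} \tag{9}$$

Let $W:\mathbb R\to\mathbb R$ be the Gaussian average, at width $\sigma$, of a Borel function whose oscillation (supremum minus infimum) is at most $\Omega$. Differentiating the Gaussian density gives
$$|W'|\le\Omega/\sigma,\qquad |W''|\le\Omega/(2\sigma^2).$$
Let $c$ be even and $C^2$ with $\kappa\le c''\le1$, and let $q$ be as in Eq. 2. With $G_\ell(x)=e^{-|x|/\ell}/(2\ell)$, define, on bounded Borel functions,
$$\mathcal U\mu=G_\ell*\big[\mu+h\,\partial_aq(\cdot,\mu)\big].$$

**Lemma 2.** *Let $\mu_0,\dots,\mu_n$ be Borel, with $|\mu_0|\le2R$ and $\|\mu_{k+1}-\mathcal U\mu_k\|_\infty\le\tau$. Then $|\mu_n|\le2R$, and for every $x$, with $\xi$ uniform on $[-\eta,\eta]$,*
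$$\mathbb E\,q\big(x,\xi+\mu_n(x+\xi)\big)\ge\sup_aq(x,a)-4R\eta.$$

*Proof.* Subtracting a constant, assume $c(0)=0$.

**A fixed point.** The choice of $h$ gives $1+h(W''-c'')\ge0$, so $\mathcal U$ preserves the pointwise order. For the constant $M=\|W'\|_\infty/\kappa$ we have $\mathcal UM\le M$ and $\mathcal U(-M)\ge-M$. The iterates of $M$ therefore decrease to a bounded function $\mu_*$, which is a fixed point by dominated convergence.

The kernel $G_\ell$ inverts $1-\ell^2\partial_x^2$. Hence $\mu_*$ is $C^2$ with bounded derivatives, and $T(x)=x+\mu_*(x)$ satisfies
$$\lambda T''+W'(T)-c'(T-x)=0. \tag{10}$$

**The translates.** For $d\in\mathbb R$ put
$$\mu^{[d]}(x)=T(x+d)-x=\mu_*(x+d)+d.$$
The slope of this actor at $x$ is that of $\mu_*$ at $x+d$, except that the argument of $c'$ is increased by $d$. Convolution commutes with translation, so for $d\ge0$,
$$\mathcal U\mu^{[d]}\le\mu^{[d]}-h\kappa d,\qquad\mathcal U\mu^{[-d]}\ge\mu^{[-d]}+h\kappa d. \tag{11}$$

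**The target map is monotone.** Let $L_0=\sup|T'|$, which is finite and at least one. Since $|\mu^{[d]}-\mu^{[d']}|\le L_0|d-d'|$, Eq. 11 gives
$$\mathcal U\mu^{[d]}\le\mu^{[\rho d]}\quad(d\ge0),\qquad\rho=1-h\kappa/L_0\in(0,1).$$
Take $d=2\|\mu_*\|_\infty$ and any $d'>0$, so that $\mu^{[-d']}\le\mu^{[d]}$. Then
$$\mu^{[-d']}\le\mathcal U^k\mu^{[-d']}\le\mathcal U^k\mu^{[d]}\le\mu^{[\rho^kd]}\longrightarrow\mu_*.$$
Thus $T(x-d')\le T(x)$, and $T$ is nondecreasing.

**An upper bound on every action.** Define the bounded function
$$v(x)=W(T(x))-c(\mu_*(x))+\tfrac\lambda2T'(x)^2.$$
Eq. 10 gives $v'=c'(\mu_*)$. Integrating this identity from $x'$ to $x$ yields
$$v(x)-q\big(x,T(x')-x\big)=\tfrac\lambda2T'(x')^2+\int_{x'}^x\big[c'(T(t)-t)-c'(T(x')-t)\big]\,dt. \tag{12}$$
The integral is nonnegative for either order of $x$ and $x'$, because $T$ and $c'$ are nondecreasing. As $T$ is onto,
$$v(x)\ge\sup_aq(x,a)\ge\inf W. \tag{13}$$

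**Bounds that do not involve the slope of $W$.** For $\theta>0$, let $x_\theta$ maximise $v(x)-\theta x^2$. There $v''=c''(\mu_*)(T'-1)\le2\theta$, so $0\le T'(x_\theta)\le1+2\theta/\kappa$. For every $x$, it follows that
$$v(x)-\theta x^2\le v(x_\theta)\le\sup W+\tfrac\lambda2(1+2\theta/\kappa)^2.$$
Letting $\theta\to0$ gives $\sup v\le\sup W+\lambda/2$.

Now apply Eq. 12 at $x=T(x')$. It gives
$$v(x')+c(\mu_*(x'))=W(T(x'))+\tfrac\lambda2T'(x')^2\le\sup W+\tfrac\lambda2.$$
With Eq. 13, both $c(\mu_*)$ and $\frac\lambda2T'^2$ are at most $\Omega+\lambda/2\le3\Omega/2$. Therefore
$$|\mu_*|\le R,\qquad0\le T'\le\sqrt{3\Omega/\lambda}=L.$$

**The fixed point is nearly greedy.** Average Eq. 12 over $x'\in[x-\eta,x+\eta]$. Put $\Delta=T(x+\eta)-T(x-\eta)$, which is at most $2\eta+2R\le4R$. The first term on the right averages to at most $\lambda L\Delta/(4\eta)=\eta\Delta/4$. The second is at most $\Delta|x-x'|$, and averages to at most $\eta\Delta/2$. By Eq. 13,
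$$\mathbb E\,q\big(x,\xi+\mu_*(x+\xi)\big)\ge\sup_aq(x,a)-3R\eta.$$

**The iterates approach it.** Put $d_k=\max\{3R(1-h\kappa/(2L))^k,\,b\}$. We claim that
$$\mu^{[-d_k]}\le\mu_k\le\mu^{[d_k]}.$$
At $k=0$ this follows from $|\mu_*|\le R$ and $|\mu_0|\le2R$. If it holds at $k$, then Eq. 11 and $\tau\le h\kappa d_k/2$ give
$$\mu_{k+1}\le\mu^{[d_k]}-\tfrac12h\kappa d_k\le\mu^{[(1-h\kappa/(2L))d_k]}\le\mu^{[d_{k+1}]}.$$
The last two inequalities use $0\le T'\le L$. The lower bound is symmetric.

Since $d_n=b$, we obtain $|\mu_n-\mu_*|\le Lb=\eta\sigma/(4\Omega)\le R$, and so $|\mu_n|\le2R$. On $|a|\le3R$ the slope of $q(x,\cdot)$ is at most $\Omega/\sigma+3R\le4R\Omega/\sigma$ in absolute value. Replacing $\mu_*$ by $\mu_n$ therefore loses at most a further $R\eta$. ∎

### B.3 Proof of Theorem 3

Set
$$\Gamma=\frac{7mA^2}{1-\gamma},\qquad\Omega=3\Gamma,\qquad\beta=\frac{\varepsilon(1-\gamma)^2}2,\qquad\eta=\frac\beta{8mR}, \tag{14}$$
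and take $R$ and the remaining parameters from Eq. 9. The tolerance on each step is $\tau$, and the tolerance on each critic is $\beta/(4m)$.

**The Bellman operator.** For bounded Borel functions define
$$\mathcal M_iW(z)=\sup_a\mathbb E\big[W(\varphi_i^{a+\sigma\zeta}z)-c_i(a+\sigma\zeta)\big],\qquad\mathcal BV=u+\mathcal M_1\cdots\mathcal M_m(w+\gamma PV).$$
The expectation is continuous in $a$, so the supremum is Borel. Each $\mathcal M_i$ preserves order and commutes with adding constants. Hence $\mathcal B$ is an order-preserving $\gamma$-contraction. It is the Bellman operator of the problem that defines $V^*_\sigma$, which is its fixed point. The evaluation operator $\mathcal B^\pi$ of any policy of the form of Eq. 4 satisfies $\mathcal B^\pi\le\mathcal B$.

For the initial policy $\pi_0$ we have $\mathbb Ea_i^2\le(1+A)^2+1\le5A^2$. Thus
$$-\frac{2+\frac52mA^2}{1-\gamma}\le V^{\pi_0}\le V^*_\sigma\le\frac2{1-\gamma},$$
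an interval of length at most $\Gamma$. Write $e_k=\|V^*_\sigma-V^{\pi_k}\|_\infty$ for the error after $k$ rounds. We show by induction that $e_k\le\Gamma$ and that all heads are bounded by $2R$. Both statements hold at $k=0$.

**One round is nearly greedy.** Let $V=V^{\pi_k}$. Its oscillation is at most $2\Gamma$, so that of $W_m$ is at most $2+2\Gamma$.

Suppose the oscillation of $W_i$ is at most $2+2\Gamma+\beta(m-i)/m$. That of $\widehat W_i$ is then at most $\Omega$. On each line $x\mapsto\varphi_i^xz$, Eq. 5 is the map $\mathcal U$ for the Gaussian averages of $\widehat W_i$ and $c_i$. The averaged cost $\bar c_i$ is even and has the same curvature bounds, so Lemma 2 applies. It keeps the head bounded by $2R$. Taking $x=0$ and paying twice for the error of the critic gives
$$W_{i-1}\ge\mathcal M_iW_i-4R\eta-\frac\beta{2m}=\mathcal M_iW_i-\frac\beta m.$$
Also $W_{i-1}\le\mathcal M_iW_i$, and $\mathcal M_iW_i$ lies between $\inf W_i-\bar c_i(0)$ and $\sup W_i-\bar c_i(0)$. The oscillation therefore grows by at most $\beta/m$, and the argument continues down to $i=1$. Composing the $m$ inequalities gives
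$$\mathcal B^{\pi_{k+1}}V=u+W_0\ge\mathcal BV-\beta. \tag{15}$$

**The rounds contract.** This step is the usual analysis of approximate policy iteration [22]. Since $\mathcal BV\ge V$, iterating $\mathcal B^{\pi_{k+1}}$ in Eq. 15 gives $V^{\pi_{k+1}}\ge V-\beta/(1-\gamma)$. Applying that operator once more gives $V^{\pi_{k+1}}\ge\mathcal BV-\beta/(1-\gamma)$. Hence
$$e_{k+1}\le\gamma e_k+\frac\beta{1-\gamma}=\gamma e_k+(1-\gamma)\frac\varepsilon2.$$
This closes the induction. It also gives $e_k\le\gamma^k\Gamma+\varepsilon/2$, which is at most $\varepsilon$ after the number of rounds in Eq. 6.

Each round takes $mn$ steps, and
$$\frac{2L}{h\kappa}=\frac{1152\,m^2\Omega^3}{\kappa^2\sigma^2\beta^2}.$$
Substituting Eq. 14 gives the stated total. ∎

*Proof of Eq. 7.* On a continuous task, $V^*$ is bounded and continuous and satisfies $V^*=\sup_aQ^*(\cdot,a)$. Choosing all coordinates before seeing any noise gives $\mathcal BV^*(s)\ge\sup_a\mathbb E\,Q^*(s,a+\sigma\zeta)$. The Hölder bound and $c_i''\le1$ then give
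$$\mathcal BV^*\ge V^*-H(\sigma\sqrt m)^\alpha-m\sigma^2/2.$$
Iterating $\mathcal B$ proves Eq. 7. ∎
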